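# An Elementary Consistency Proof for EM-Based Model Selection Criteria With a Regular Q-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the consistency theorem of Ibrahim, Zhu, and Tang (2008) for the missing-data criteria $\mathrm{IC}_{\tilde H(k),Q}$. The proof covers all three parts of the theorem, for independent observations that need not be identically distributed and for smooth models that may be misspecified. It uses only Taylor's formula and the inequalities of Jensen, Markov, and Chebyshev. The printed statement needs two repairs. The inequality in two of its conclusions must be reversed, and the local regularity of the $Q$-function that the original proof uses implicitly must be stated. Counterexamples show that the theorem is false without either repair. For the third part, we also give a necessary and sufficient condition for consistency under the printed assumptions alone.

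**Keywords:** Consistency; EM algorithm; Information criterion; Missing data; $Q$-function

## 1. INTRODUCTION

When data are incomplete, the observed-data likelihood is often an intractable integral, and it is convenient to compare models through the output of the EM algorithm (Dempster, Laird, and Rubin 1977). Ibrahim, Zhu, and Tang (2008), hereafter IZT, introduced the criteria $\mathrm{IC}_{\tilde H(k),Q}$ for this purpose. Their main result, Theorem 3, concerns consistency in three situations, in which the difference in fit between two models is of order $n$, $n^{1/2}$, or $1$.

The proof in IZT rests on two outside results. A generic uniform convergence theorem (Andrews 1992) controls the criterion over two copies of the parameter space, and an asymptotic expansion (Zhu and Zhang 2006) controls the estimator in each model. The theorem follows Nishii (1988). Related general theorems have been proved through asymptotic normality (Sin and White 1996), concentration inequalities (Baudry 2015), and limit theorems for stochastic programs (Nguyen 2024, whose Remark 4 compares these methods). The last two require less smoothness than IZT. In these related theorems the estimator optimizes the measure of fit, which it need not do in $\mathrm{IC}_{\tilde H(k),Q}$.

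In this article we prove the theorem without importing any limit theorem. There are three simplifications.

1. The measure of fit has to be averaged at only one parameter value, so uniform convergence is unnecessary.
2. In the third situation, the estimation error of the smaller model has a favorable sign and can be discarded.
3. For the larger model, of dimension $d$, a single variance bound for the score at $d+1$ nonrandom points controls both the slope and the curvature of the log-likelihood.

The individual devices are classical. The sign comes from the self-consistency of the maximum likelihood (ML) estimator under EM (Dempster et al. 1977). Linearizing the score is the method of Cramér (1946), and comparing a derivative with a difference quotient is the idea behind the inequality of Landau (1913). From IZT we keep the rearrangement that proves the second part and the quadratic expansion of $Q$.

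The theorem as printed is false, so what we prove is its intended form. We correct the direction of two inequalities, and we state two local conditions, (C6) and (C7), that express regularity on which the original proof relies.

Section 2 sets out the notation, conditions, and results. Section 3 gives the counterexamples, and Section 4 closes with some remarks. The proofs, in Appendix A, do not depend on Section 3.

## 2. THE CRITERIA AND THEIR CONSISTENCY

### 2.1 EM Algorithm

Let $z_{i,com}=(z_{i,obs},z_{i,mis})$, $i=1,\ldots,n$, be independent, and let $g(\cdot\,;\theta)$, $\theta\in\Theta\subset R^d$, be a postulated model. We write $E$ for expectation under the true distribution and $E[\,\cdot\mid z_{i,obs};\theta]$ for conditional expectation under the model. Put $\ell_i(\theta)=\log g(z_{i,obs};\theta)$ and $q_i(\theta|\theta')=E[\log g(z_{i,com};\theta)\mid z_{i,obs};\theta']$. Their sums $L=\sum_i\ell_i$ and $Q=\sum_i q_i$ satisfy

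$$Q(\theta|\theta')=L(\theta)+H(\theta|\theta'),\qquad H(\theta|\theta')=\sum_{i=1}^nE[\log g(z_{i,mis}|z_{i,obs};\theta)\mid z_{i,obs};\theta'].\tag{1}$$

The ML estimator $\hat\theta$ maximizes $L$. By Jensen's inequality it also maximizes $H(\cdot|\hat\theta)$. Hence

$$Q(\hat\theta|\hat\theta)\ge Q(\theta|\hat\theta)\quad\text{for all }\theta\in\Theta.\tag{2}$$

### 2.2 Definition of $\mathrm{IC}_{\tilde H(k),Q}$

IZT approximate the conditional density of $z_{i,mis}$ by a Hermite expansion $\tilde g(z_{i,mis}|z_{i,obs};k,\theta)$ of fixed order $k$. For $k=0$ this is the normal density with the same mean and covariance. Define

$$h_i(\theta)=E[\log\tilde g(z_{i,mis}|z_{i,obs};k,\theta)\mid z_{i,obs};\theta],\qquad \tilde H(k|\theta)=\sum_{i=1}^nh_i(\theta).$$

As in the theory of IZT, Monte Carlo error in these integrals is taken to be negligible. With $m_i(\theta)=q_i(\theta|\theta)-h_i(\theta)$, the measure of fit and the criterion are

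$$F(\theta)=\sum_{i=1}^nm_i(\theta)=Q(\theta|\theta)-\tilde H(k|\theta),\qquad \mathrm{IC}_{\tilde H(k),Q}=-2F(\hat\theta)+\hat c_n,$$

where the penalty $\hat c_n$ may depend on the data.

### 2.3 Theoretical Development

Let $\theta_*$ be the pseudo true value. Following IZT, we assume that it does not depend on $n$ and that $E\,\partial_\theta\ell_i(\theta_*)=0$ for every $i$. Their conditions are these, with $\partial_j=\partial/\partial\theta_j$.

**(C1)** The set $\Theta$ is compact, and $\theta_*$ is unique and lies in its interior.

**(C2)** The estimator $\hat\theta$ tends to $\theta_*$ in probability.

**(C3)** Each $\ell_i$ has three continuous derivatives, and $|\partial_j\ell_i|^2$ and $|\partial_j\partial_{j'}\partial_l\ell_i|$ are at most $B_i=B_i(z_{i,obs})$. This also holds with $h_i$ in place of $\ell_i$.

**(C4)** As $C\to\infty$, $\sup_n n^{-1}\sum_{i=1}^nE[B_i\mathbf 1\{B_i>C\}]\to0$.

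**(C5)** The matrix $-n^{-1}E\,\partial_\theta^2L(\theta_*)$ has a positive definite limit $A$. Also, $n^{-1}E[\partial_\theta L(\theta_*)\,\partial_\theta\tilde K(\theta_*,\theta^\star)^T]$ converges, where $\theta^\star\in\Theta$ is fixed and

$$\tilde K(\theta,\theta^\star)=-Q(\theta|\theta^\star)+\sum_{i=1}^nE[\log\tilde g(z_{i,mis}|z_{i,obs};k,\theta)\mid z_{i,obs};\theta^\star].$$

Condition (C3) bounds derivatives of $\ell_i$ and $h_i$, but it places no bound on $q_i$. The following conditions supply what is missing.

**(C6)** We have $|m_i(\theta_*)|\le B_i$ and, for $\theta$ in a fixed neighborhood of $\theta_*$, $|m_i(\theta)-m_i(\theta_*)|\le B_i\,\omega(\theta)$. Here $\omega$ is nonrandom and $\omega(\theta)\to\omega(\theta_*)=0$ as $\theta\to\theta_*$.

**(C7)** With probability tending to 1, $Q(\cdot|\hat\theta)$ is twice differentiable near the segment $[\theta_*,\hat\theta]$. The supremum of $\|\partial^2_\theta Q(\theta|\hat\theta)\|$ over this segment is $O_p(n)$.

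Both correspond to steps in Appendix A of IZT. The proof of their Theorem 1 draws a Lipschitz condition and a law of large numbers for $\tilde K$ on all of $\Theta\times\Theta$ from the envelopes $B_i$. Because $F(\theta)=-\tilde K(\theta,\theta)$, (C6) asks for such domination at the single point $(\theta_*,\theta_*)$. For identically distributed cases its first bound costs nothing, since the theorem presupposes that $m_i(\theta_*)$ is integrable and $B_i$ can be enlarged. The proof of their Theorem 3 expands $Q(\cdot|\hat\theta)$ to second order in both models and treats the Hessian as $O_p(n)$. This is (C7), which we need for one model only.

Now consider two models $\mathcal M_1$ and $\mathcal M_2$, whose quantities carry the subscript $t=1,2$. Let $\delta_c=\hat c_{n2}-\hat c_{n1}$. The criterion of $\mathcal M_2$ minus that of $\mathcal M_1$ is

$$\mathrm{dIC}=\delta_c+2\{F_1(\hat\theta_1)-F_2(\hat\theta_2)\},\tag{3}$$

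so a positive value selects $\mathcal M_1$. Put $\delta_{21,k}=EF_1(\theta_{*1})-EF_2(\theta_{*2})$ and

$$\hat Q_t=Q_t(\hat\theta_t|\hat\theta_t),\qquad Q_t^*=Q_t(\theta_{*t}|\hat\theta_t),\qquad \tilde H_t=\tilde H_t(k|\hat\theta_t).$$

Let $\bar Q_t$ and $\bar H_t$ be $E\,Q_t(\theta_{*t}|\theta)$ and $E\,\tilde H_t(k|\theta)$ evaluated at $\theta=\hat\theta_t$, and let $G=(\bar Q_2-\bar H_2)-(\bar Q_1-\bar H_1)$. Limits of random penalties are in probability, and $x^+=\max(x,0)$.

**Theorem 1** (Theorem 3 of IZT, corrected)—*In each of the following cases $\mathrm{dIC}\to\infty$ in probability, so that $\mathcal M_1$ is selected with probability tending to 1.*

**a.** *Both models satisfy (C1)–(C6), $\liminf_n n^{-1}\delta_{21,k}>0$, and $\delta_c=o_p(n)$.*

**b.** *The differences $\hat Q_t-\bar Q_t$ and $\tilde H_t-\bar H_t$ are $O_p(n^{1/2})$ for $t=1,2$, $\limsup_n n^{-1/2}G<\infty$, and $n^{-1/2}\delta_c\to\infty$.*

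**c.** *Model $\mathcal M_2$ satisfies (C1)–(C5) and (C7), the differences $Q_2^*-Q_1^*$ and $\tilde H_2-\tilde H_1$ are $O_p(1)$, and $\delta_c\to\infty$.*

Part b needs none of (C1)–(C7), and part c needs none of them for $\mathcal M_1$. The bound on $G$ may be read almost surely or in probability, because we use only $G^+=O_p(n^{1/2})$. The proof is also unchanged if $\bar Q_t$ and $\bar H_t$ are read as full expectations.

The next result says exactly what remains of part c without (C7). Let $J_t=H_t(\hat\theta_t|\hat\theta_t)-H_t(\theta_{*t}|\hat\theta_t)$, the Kullback–Leibler divergence between the conditional distributions of the missing data at $\hat\theta_t$ and at $\theta_{*t}$.

**Theorem 2**—*Let both models satisfy (C1)–(C5), and let $Q_2^*-Q_1^*$ and $\tilde H_2-\tilde H_1$ be $O_p(1)$. Then*

$$\mathrm{dIC}=\delta_c-2(J_2-J_1)+O_p(1).\tag{4}$$

*Moreover, $P(\mathrm{dIC}>0)\to1$ for every sequence $\delta_c\to\infty$ if and only if $(J_2-J_1)^+=O_p(1)$.*

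## 3. COUNTEREXAMPLES TO THE PRINTED STATEMENT

The examples share one construction, with $k=0$. We observe independent $Y_i\sim\mathrm N(0,I_2)$. Model $\mathcal M_1$ postulates $\mathrm N((\theta,0)^T,I_2)$ with $\theta\in[-1/2,1/2]$, and $\mathcal M_2$ postulates $\mathrm N(\theta,I_2)$ with $\theta\in[-1/2,1/2]^2$. The ML estimators are truncated sample means. Thus $\theta_{*t}=0$, $L_1(0)=L_2(0)$, $L_t(\hat\theta_t)-L_t(0)=O_p(1)$, and $L_2(\hat\theta_2)\ge L_1(\hat\theta_1)$.

Each case also has a missing scalar. Under $\mathcal M_t$ it is independent of the observed data and has a density $p_{t,\theta}$ with mean 0 and variance 1. Then $\tilde g$ is the standard normal density $\varphi$, each $h_i$ equals the constant $h=-\frac12\log(2\pi e)$, and

$$F_t(\theta)=L_t(\theta)+n\kappa(p_{t,\theta}),\qquad\kappa(p)=\int p\log(p/\varphi).$$

Conditions (C1)–(C4) hold with $B_i=(1+\|Y_i\|)^2$, and $A$ is the identity matrix. The second limit in (C5) exists whenever

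$$\theta\mapsto\int p_{t,\theta^\star}\log(p_{t,\theta}/\varphi)\quad\text{has gradient 0 at }\theta=0,\tag{5}$$

because then $\partial_\theta\tilde K_t(0,\theta^\star)=-\partial_\theta L_t(0)$.

### 3.1 The Direction of the Inequality

Parts b and c are printed with the conclusion $\mathrm{dIC}\le0$, although the accompanying text in IZT says that $\mathcal M_1$ is selected. Take $p_{t,\theta}=\varphi$. Then $Q_1^*=Q_2^*$, $\tilde H_t=\bar H_t=nh$, $G=0$, and $\hat Q_t-\bar Q_t=O_p(n^{1/2})$. With $\delta_c=n^{3/4}$ the hypotheses of both parts hold, but $\mathrm{dIC}=n^{3/4}+O_p(1)$.

### 3.2 An Irregular Q-Function

Let $p_{2,0}=\varphi$. For $\theta\neq0$, put $\varepsilon=\|\theta\|^2\le1/2$ and

$$p_{2,\theta}=(1-\varepsilon)\varphi+\varepsilon u_\theta.$$

Here $u_\theta$ is the uniform density on $\{w:c-a\le|w|\le c+a\}$, with $4a=\varepsilon e^{-2/\varepsilon}$ and $c=(1-a^2/3)^{1/2}$. It has mean 0 and variance 1.

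The ratio $p_{2,\theta}/\varphi$ is at least $1-\varepsilon$ everywhere and at least $e^{2/\varepsilon}$ on the support of $u_\theta$. Hence

$$\kappa(p_{2,\theta})\ge(1-\varepsilon)\log(1-\varepsilon)+2>1\qquad(\theta\ne0).$$

Because $|\log x|\le2|x-1|$ for $x\ge1/2$, we also have $\int\varphi\,|\log(p_{2,\theta}/\varphi)|\le4\|\theta\|^2$. For each fixed $\theta^\star$ the ratio $p_{2,\theta^\star}/\varphi$ is bounded, so (5) holds and $\mathcal M_2$ satisfies (C1)–(C5).

Take $p_{1,\theta}=p_1$ free of $\theta$, and use the BIC difference $\delta_c=\log n$. Because $\hat\theta_2\ne0$ almost surely,

$$\mathrm{dIC}\le\log n+2n\{\kappa(p_1)-1\}\to-\infty\quad\text{whenever }\kappa(p_1)<1.$$

If $p_1$ is uniform on $[-\sqrt3,\sqrt3]$, then $n^{-1}\delta_{21,0}=\kappa(p_1)=\frac12\log(\pi e/6)\in(0,1)$. So part a fails without (C6).

If $p_1=\varphi$, then $Q_1^*=Q_2^*=L_1(0)+nh$ and $\tilde H_1=\tilde H_2$. So part c, with the corrected sign, fails without (C7).

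### 3.3 Undominated Summands

The first bound in (C6) cannot be omitted either. In the example of Section 3.1, suppose that we also observe independent Bernoulli variables $V_i$ with $P(V_i=1)=2^{-i}$. Both models treat $V_i$ as independent of the other variables. Its success probability is $1/2$ under $\mathcal M_1$ and $\pi_i=\exp(-2^{i+1})$ under $\mathcal M_2$. No derivative changes, so (C1)–(C5) and the second bound in (C6) hold.

The $i$th summand of $F_1-F_2$ gains the term

$$-\log2+2^{i+1}V_i-(1-V_i)\log(1-\pi_i),$$

whose mean is at least $2-\log 2$. Thus $\liminf_n n^{-1}\delta_{21,0}>0$. But almost surely only finitely many $V_i$ equal 1. With $\delta_c=\log n$, it follows that $n^{-1}\mathrm{dIC}\to-2\log2$ in probability.

## 4. DISCUSSION

The proof of Theorem 1 never uses the compactness of $\Theta$, the derivatives of $h_i$, the second limit in (C5), or the Hermite form of $\tilde g$. Under the same hypotheses it therefore applies to other approximations of the $H$-function. These include $h_i=0$, which gives the criterion $\mathrm{IC}_Q$.

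Neither of the other two theorems of IZT is needed. If the summands of $\tilde K(\cdot,\theta^\star)$ satisfy the bounds in (C6), then under (C2) and (C4) our argument for part a also yields their Theorem 1. Their Theorem 2, a bias formula, is a separate result that we do not treat.

## References

Andrews DWK. Generic Uniform Convergence. Econometric Theory 1992;8:241–257.

Baudry J-P. Estimation and Model Selection for Model-Based Clustering With the Conditional Classification Likelihood. Electronic Journal of Statistics 2015;9:1041–1077.

Cramér H. Mathematical Methods of Statistics. Princeton, NJ: Princeton University Press; 1946.

Dempster AP, Laird NM, Rubin DB. Maximum Likelihood From Incomplete Data via the EM Algorithm. Journal of the Royal Statistical Society, Ser B 1977;39:1–38.

Ibrahim JG, Zhu H, Tang N. Model Selection Criteria for Missing-Data Problems Using the EM Algorithm. Journal of the American Statistical Association 2008;103:1648–1658. (References to the printed statement are to the author manuscript.)

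Landau E. Einige Ungleichungen für zweimal differentiierbare Funktionen. Proceedings of the London Mathematical Society, Ser 2 1913;13:43–49.

Nguyen HD. PanIC: Consistent Information Criteria for General Model Selection Problems. arXiv:2303.03649; 2024.

Nishii R. Maximum Likelihood Principle and Model Selection When the True Model Is Unspecified. Journal of Multivariate Analysis 1988;27:392–403.

Sin C-Y, White H. Information Criteria for Selecting Possibly Misspecified Parametric Models. Journal of Econometrics 1996;71:207–225.

Zhu HT, Zhang HP. Asymptotics for Estimation and Testing Procedures Under Loss of Identifiability. Journal of Multivariate Analysis 2006;97:19–45.

## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

We omit the subscript $t$ when working within one model. Put $\bar B=n^{-1}\sum_iB_i$. Under (C4), $b=\sup_nE\bar B$ is finite, so $\bar B=O_p(1)$.

### Proof of Theorem 1

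*Part a.* By (C2) and (C6), with probability tending to 1,

$$n^{-1}|F(\hat\theta)-F(\theta_*)|\le\bar B\,\omega(\hat\theta)=o_p(1).$$

Split each $m_i(\theta_*)$ according to whether $B_i\le C$. The bounded parts are independent with variances at most $C^2$, so

$$n^{-1}E|F(\theta_*)-EF(\theta_*)|\le Cn^{-1/2}+2n^{-1}\sum_{i=1}^nE[B_i\mathbf 1\{B_i>C\}].$$

With $C=n^{1/4}$ this tends to 0 by (C4). Hence (3) gives $n^{-1}\mathrm{dIC}=2n^{-1}\delta_{21,k}+o_p(1)$, which proves part a.

*Part b.* By hypothesis, $F_t(\hat\theta_t)=\bar Q_t-\bar H_t+O_p(n^{1/2})$. Hence (3) gives

$$n^{-1/2}\mathrm{dIC}\ge n^{-1/2}\delta_c-2n^{-1/2}G^++O_p(1)\to\infty.$$

*Part c.* Put $R_t=\hat Q_t-Q_t^*$. By (3) and the hypotheses,

$$\mathrm{dIC}=\delta_c+2R_1-2R_2+O_p(1).\tag{A.1}$$

Because $R_1\ge0$ by (2), it suffices to show that $R_2=O_p(1)$.

We work in $\mathcal M_2$. Fix an open ball $U\subset\Theta$ centered at $\theta_*$. By (C2) we may assume that $\hat\theta\in U$. Then $\hat\theta$ is a stationary point of $L$ and, by (2), of $Q(\cdot|\hat\theta)$. With $\Delta=\hat\theta-\theta_*$, Taylor's formula at $\hat\theta$ and (C7) give $R_2=O_p(n)\|\Delta\|^2$. It remains to show that $\Delta=O_p(n^{-1/2})$.

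Let $s(\theta)=n^{-1}\partial_\theta L(\theta)$. By independence and (C3),

$$\operatorname{var}s_j(\theta)\le b/n\quad\text{at every nonrandom }\theta\in U.\tag{A.2}$$

In particular $s(\theta_*)=O_p(n^{-1/2})$, because its mean is 0.

Let $r=n^{-1/4}$, let $e_l$ be the $l$th coordinate vector, and take $n$ so large that every $\theta_*+re_l$ lies in $U$. Define the matrix $D$ by

$$D_{jl}=\{s_j(\theta_*+re_l)-s_j(\theta_*)\}/r.$$

By the mean value theorem, $D_{jl}$ is the value of $\partial_ls_j$ at a point between $\theta_*$ and $\theta_*+re_l$. The third-derivative bound in (C3) therefore gives

$$|D_{jl}-\partial_ls_j(\theta)|\le\bar B\,(r+\|\theta-\theta_*\|_1)\quad\text{for all }\theta\in U.\tag{A.3}$$

Taking expectations in (A.3) at $\theta=\theta_*$ and using (C5), we get $ED\to-A$. By (A.2), $\operatorname{var}D_{jl}\le4b/(nr^2)\to0$. So $D\to-A$ in probability. Now (A.3) and (C2) show that

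$$\partial_\theta s(\theta)=-A+o_p(1)\quad\text{uniformly on }[\theta_*,\hat\theta].\tag{A.4}$$

Integrating along this segment gives $0=s(\hat\theta)=s(\theta_*)-\{A+o_p(1)\}\Delta$. Because $A$ is invertible, $\Delta=O_p(n^{-1/2})$. ∎

### Proof of Theorem 2

The derivation of (A.4) and of $\Delta=O_p(n^{-1/2})$ used only (C1)–(C5), so it applies to both models. Taylor's formula at $\hat\theta$ gives

$$L(\hat\theta)-L(\theta_*)=\tfrac n2\,\Delta^T\{A+o_p(1)\}\Delta=O_p(1).$$

By (1), $R_t=J_t+O_p(1)$, and (A.1) becomes (4). This also proves that $(J_2-J_1)^+=O_p(1)$ is sufficient.

For necessity, let $X_n=\delta_c-\mathrm{dIC}$, which by (3) does not depend on the penalties. If $(J_2-J_1)^+$ is not $O_p(1)$, then by (4) neither is $X_n^+$. So there exist $\varepsilon>0$ and $n_1<n_2<\cdots$ with $P(X_{n_j}>j)\ge\varepsilon$. Set $\delta_c=j$ for $n_j\le n<n_{j+1}$. Then $\delta_c\to\infty$, but $P(\mathrm{dIC}<0)\ge\varepsilon$ at every $n=n_j$. ∎
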